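\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fB}{f_{\rm B}}
\newcommand{\fU}{f_{\rm U}}
\newcommand{\vc}{\bm c}\newcommand{\vd}{\bm d}\newcommand{\ve}{\bm e}
\newcommand{\vg}{\bm g}\newcommand{\vh}{\bm h}\newcommand{\vq}{\bm q}
\newcommand{\vr}{\bm r}\newcommand{\vs}{\bm s}\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}\newcommand{\vw}{\bm w}\newcommand{\vx}{\bm x}
\newcommand{\vy}{\bm y}\newcommand{\vz}{\bm z}
\newcommand{\val}{\bm\alpha}\newcommand{\vphi}{\bm\phi}
\newcommand{\mI}{\mathbf I}\newcommand{\mM}{\bm M}\newcommand{\mR}{\bm R}
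\newcommand{\mS}{\bm S}\newcommand{\mV}{\bm V}\newcommand{\mW}{\bm W}
\newcommand{\mX}{\bm X}\newcommand{\mY}{\bm Y}\newcommand{\mZ}{\bm Z}
\newcommand{\mGam}{\bm\Gamma}\newcommand{\mPhi}{\bm\Phi}

\title{Uniform Error Analysis of Echo-Aided Channel\\ Estimation for Reciprocal Multi-IRS Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beamforming with intelligent reflecting surfaces (IRSs) requires the channel at configurations that were never trained, and real surfaces interact through an unknown scattering matrix. This paper studies how many noisy pilots are needed to estimate the channel within $\epsilon$ at all configurations simultaneously. We allow any reciprocal network of $N$ tunable elements whose coupling matrix has norm at most $1-1/\tau$. The elements share a finite set of known states that contains $\pm1$ and a third, well-separated state. With uplink pilots alone, the cost can be exponential in $N^{1/3}$, even with feedback. We prove that it is polynomial in $N$, $\tau$ and $1/\epsilon$ once the base station also measures its own echo and adapts to it. Suppose that each element is illuminated with amplitude at least $b$ under some unknown configuration, where $b\le1/(8\sqrt N)$. For a fixed state set, fixed noise variance $\gamma^2$ and $\epsilon$ polynomially small in $b/(N\tau)$, the minimax number of pilots is then $\Theta(N^3\gamma^2/\epsilon^2)$, with constants independent of the coupling and the number of hops. Without any illumination assumption, the optimal exponent of $1/\epsilon$ among bounds polynomial in $N$ and $\tau$ is four. It is two if the user measures its echo as well. These results count pilots. The polynomial factors have high degree, and the schemes include an offline search that we do not show to be efficient.
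\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} intelligent reflecting surface (IRS) changes a wireless channel by switching the loads of many passive elements, and several surfaces together can route a signal around obstacles. The elements cannot observe the waves that reach them, so their effect has to be inferred from pilots. This becomes harder with every surface, because the number of cascaded coefficients grows exponentially with the number of reflections. Scalable estimation for such links is raised as an open problem in \cite{mei}.

Qin and Zhu \cite{qin} studied the statistical side of this problem. They wrote single-hop and multi-hop cascades in tensor train format and bounded the least-squares error in terms of the number of unknown channel entries. Their loss is measured at the configurations used in training. Their model also omits mutual coupling and repeated reflections. Physically consistent models include these effects through a matrix inverse \cite{gradoni,nerini}, and \cite{qin} leaves the error analysis with an unknown scattering matrix open.

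Existing methods for the physical model either take the coupling as known \cite{tapie} or calibrate it from measurements. Calibration is done by gradient descent \cite{sol,segmented}, or by closed-form inversion around a reference configuration \cite{vna}. These methods work well in experiments, but they come without worst-case noise guarantees. In a multi-hop network, a distant surface may be almost dark until every surface before it has been steered correctly. The configurations that matter for beamforming may then be exactly those about which the training data say nothing. This leads to the following question.

\begin{tcolorbox}[colback=white,left=1mm,top=1mm,bottom=1mm,right=1mm,boxrule=.3pt]
{\bf Question}: When the scattering matrix of a multi-IRS network is unknown, how many pilots are needed to estimate the channel at all configurations, and can the exponential cost of multiple hops be avoided?
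\end{tcolorbox}

\subsection{Our contribution}
We consider reciprocal networks with a strictly contractive coupling matrix and at least three known, separated states per element, as specified in Section~\ref{sec:model}. For these networks the answer depends on whether the base station (BS) listens to its own echo.

Without echoes, the cost can be exponential in the number of hops (Theorem~\ref{thm:chain}). With adaptively chosen echo pilots, every network in the class is estimated uniformly from polynomially many pilots (Theorem~\ref{thm:one}). No rank, genericity or illumination condition is needed. Up to logarithms, the user terminal (UT) transmits no more pilots than it needs in the worst case for one uncoupled surface.

We also determine the rates. If each element can be illuminated by some unknown configuration, and the accuracy $\epsilon$ is below a polynomially small threshold, then $O(N^3\gamma^2/\epsilon^2)$ pilots suffice for a fixed state set. This is minimax optimal for illumination levels up to $1/(8\sqrt N)$ (Theorems~\ref{thm:sharp} and~\ref{thm:lower}). Over the whole class, the best exponent of $1/\epsilon$ in a polynomial bound is four with an echo at the BS, and two with echoes at both ends (Theorems~\ref{thm:one} and~\ref{thm:lower}--\ref{thm:two}).

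The upper bounds rest on a stability theorem for an inverse problem (Theorem~\ref{thm:field}). The noisy echo at one antenna determines the field at every element, up to one sign per element, with only polynomial noise amplification.

\subsection{Notations}
Vectors and matrices are written in bold lowercase and uppercase letters. The symbols $\|\cdot\|$, $\top$, ${\rm H}$ and $\dagger$ denote the Euclidean or spectral norm, the transpose, the conjugate transpose and the pseudoinverse. We write $[N]=\{1,\dots,N\}$, $\ve_j$ for a coordinate vector and $\bm1$ for the all-ones vector. For configurations $\vs$ and $\vz$ we put $\mS=\diag(\vs)$ and $\mZ=\diag(\vz)$. The letters $c,C$ denote positive universal constants, and $\poly(\cdot)$ denotes a polynomial with universal degree and coefficients. The notation $\wt O$ hides powers of logarithms of the size, accuracy, illumination and confidence parameters.

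\section{Multi-IRS Network with Echo Pilots at the BS}

\subsection{Model formulation}\label{sec:model}
Fix one BS antenna and one UT antenna, and let $N\ge2$ be the total number of elements on all surfaces. Each element takes a state from a known finite subset $\bbS$ of the closed unit disc. We assume that $\bbS$ contains
\[
\bbS_0=\{1,-1,s_\circ\},\qquad |s_\circ\pm1|\ge1 .
\]
Two-bit phase shifters qualify, as do one-bit phase shifters with an off state. Under a configuration $\vs\in\bbS^N$, the multiport model \cite{gradoni,nerini} gives
\begin{equation}\label{eq:model}
\begin{aligned}
f(\vs)&=a+\vg^\top\mS(\mI-\mGam\mS)^{-1}\vh,\\
\fB(\vs)&=a_{\rm B}+\vh^\top\mS(\mI-\mGam\mS)^{-1}\vh,\\
\fU(\vs)&=a_{\rm U}+\vg^\top\mS(\mI-\mGam\mS)^{-1}\vg .
\end{aligned}
\end{equation}
Here $f$ is the channel, which is the same in both directions, while $\fB$ and $\fU$ are the echoes at the BS and the UT. The vectors $\vh,\vg\in\C^N$ couple the antennas to the elements. The matrix $\mGam\in\C^{N\times N}$ contains all coupling within and between surfaces. The scalars describe the direct link and the static self-interference. All these parameters are unknown.

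For a known $\tau\ge2$, let $\bbW_{N,\tau}$ be the class of networks with
\begin{equation}\label{eq:class}
\mGam=\mGam^\top,\qquad \|\mGam\|\le\rho:=1-1/\tau,
\end{equation}
and with $\|\vh\|$, $\|\vg\|$, $|a|$, $|a_{\rm B}|$, $|a_{\rm U}|$ at most one. Every passive reciprocal environment whose loads have reflection amplitude at most $\rho$ has this form, after the loss is absorbed into $\vh$, $\vg$ and $\mGam$. The usual single-hop model is the case $\mGam=\bm0$. The multi-hop cascade of \cite{qin} is the lowest-order term in the Neumann series of \eqref{eq:model} when $\mGam$ is block tridiagonal.

In time slot $t$, a \emph{scheme} selects a configuration and a pilot type, possibly using earlier observations. An \emph{uplink pilot} returns $f(\vs)$ and an \emph{echo pilot} returns $\fB(\vs)$, each with independent $\mathcal{CN}(0,\gamma^2)$ noise. Pilots that return $\fU(\vs)$ are allowed only where stated. Echo pilots require a full-duplex or monostatic receiver, as in \cite{hu,vna}. The network is static during training.

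A scheme is \emph{$(\epsilon,\delta)$-accurate} on a class if, for each network in the class, its output $\wh f$ satisfies
\[
\|\wh f-f\|_\infty:=\max_{\vs\in\bbS^N}|\wh f(\vs)-f(\vs)|\le\epsilon
\]
with probability at least $1-\delta$. A maximizer of $|\wh f|$ then attains the best channel amplitude up to $2\epsilon$. Pilot counts are deterministic budgets. In the upper bounds we take $\delta\le1/2$ and $\epsilon\le\min\{1/2,\gamma^2\}$; the condition $\epsilon\le\gamma^2$ only absorbs rounding terms.

\subsection{Compact field representation}
Define
\[
\vu(\vs)=(\mI-\mGam\mS)^{-1}\vh,\qquad \vv(\vs)=(\mI-\mGam\mS)^{-1}\vg,
\]
and the symmetric matrix $\mR(\vs)=(\mI-\mGam\mS)^{-1}\mGam$. The entry $u_j(\vs)$ is the field incident on element $j$ when the BS transmits. Reciprocity gives (see Appendix~\ref{app:local})
\begin{equation}\label{eq:deriv}
\frac{\partial\fB}{\partial s_j}=u_j^2,\qquad
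\frac{\partial^2\fB}{\partial s_j\partial s_l}=2u_jR_{jl}u_l .
\end{equation}
The first identity is the principle of the modulated scatterer \cite{richmond}: an illuminated element is always visible in the echo.

Our estimator expresses the channel through its values at a few \emph{anchors} $\vs^{(1)},\dots,\vs^{(m)}\in\bbS^N$. Put $\mS_k=\diag(\vs^{(k)})$ and $\vu_k=\vu(\vs^{(k)})$. For every $\val\in\C^m$ with $\bm1^\top\val=1$,
\begin{equation}\label{eq:super}
\begin{aligned}
f(\vs)&=\sum_k\alpha_kf(\vs^{(k)})+\vv(\vs)^\top\vr(\vs,\val),\\
\vr(\vs,\val)&:=\sum_k\alpha_k(\mS-\mS_k)\vu_k .
\end{aligned}
\end{equation}
The residual $\vr$ involves only the fields at the anchors. Let $\wt\vr$ be the same expression with estimates $\wt\vu_k$ in place of $\vu_k$. For a tolerance $\lambda\in(0,1]$, define
\begin{equation}\label{eq:omega}
\omega(\vs)^2=\min_{\bm1^\top\val=1}\ \|\val\|^2+\lambda^{-2}\|\wt\vr(\vs,\val)\|^2,
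\end{equation}
and call the minimizer $\val(\vs)$.

\emph{Anchor selection} starts from any one anchor. It estimates the fields at all current anchors, adds a configuration with $\omega(\vs)>4$, and repeats until no such configuration remains. The search for that configuration uses no pilots.

\subsection{Optimal error analysis}
By \eqref{eq:deriv}, local echo measurements give $u_i(\vs)$ up to a sign that may differ from one configuration to the next. The representation \eqref{eq:super} needs a single sign for each element. Continuity does not supply it, since the field can become very small between two anchors. The first theorem resolves this difficulty for all networks in the class.

\begin{theorem}[Stable recovery of the fields]\label{thm:field}
Let $\vs^{(1)},\dots,\vs^{(m)}\in\bbS^N$ and $\xi\in(0,1)$. There is an adaptive procedure that uses
\[
\wt O\big(m\poly(N,\tau)(1+\gamma^2/\xi^4)\big)
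\]
echo pilots and returns $\wt\vu_1,\dots,\wt\vu_m$ with the following property. For every network in $\bbW_{N,\tau}$, with probability at least $1-\delta$, there are signs $\sigma_i\in\{\pm1\}$ and numbers $A_i\ge\xi$ such that, for all $i\in[N]$ and $k\in[m]$,
\begin{equation}\label{eq:field}
|u_{k,i}|\le2A_i,\qquad |\wt u_{k,i}-\sigma_iu_{k,i}|\le\frac{2\xi^2}{A_i}\le2\xi .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:field}. It moves from one configuration toward another by switching only dim elements, until the remaining differences lie on elements bright enough for \eqref{eq:deriv} to be inverted. An exchange lemma shows that either these moves barely change $u_i$, or we can find a configuration that doubles $|u_i|$. Doubling can happen only logarithmically often.

The remaining signs are harmless. With $\bm\Sigma=\diag(\sigma_i)$, replacing $(\vh,\vg,\mGam)$ by $(\bm\Sigma\vh,\bm\Sigma\vg,\bm\Sigma\mGam\bm\Sigma)$ changes $\vu$ to $\bm\Sigma\vu$ and preserves \eqref{eq:model}. We therefore take $\sigma_i=1$ when applying the theorem.

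\begin{theorem}[Upper bound for all networks]\label{thm:one}
There is an $(\epsilon,\delta)$-accurate scheme on $\bbW_{N,\tau}$ whose numbers of echo and uplink pilots are
\[
T_{\rm echo}=\wt O\Big(\frac{\poly(N,\tau)\gamma^2}{\epsilon^4}\Big),\qquad
T_{\rm up}=\wt O\Big(\frac{N^2\gamma^2}{\epsilon^2}\Big).
\]
The echo phase comes first and does not involve the UT. The uplink pilots use $O(N\log(\tau/\epsilon))$ distinct configurations.
\end{theorem}

Appendix~\ref{app:one} contains the proof. The same anchors and weights serve every pair $(a,\vg)$, so the echo phase need not be repeated while $a_{\rm B}$, $\vh$ and $\mGam$ stay fixed.

The exponent four comes from parts of the network that are faint under every configuration. For $b\in(0,1]$, let $\bbW_{N,\tau}(b)$ consist of the networks in $\bbW_{N,\tau}$ with
\begin{equation}\label{eq:reach}
\max_{\vs\in\bbS^N}|u_j(\vs)|\ge b\qquad\text{for every }j\in[N].
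\end{equation}
The configurations attaining \eqref{eq:reach} are unknown. They may depend on $j$, and they may be exponentially rare.

\begin{theorem}[Upper bound for illuminable networks]\label{thm:sharp}
There is an $(\epsilon,\delta)$-accurate scheme on $\bbW_{N,\tau}(b)$ whose total number of pilots is at most
\[
\frac{CN^2\gamma^2}{\epsilon^2}\log\frac{|\bbS|^N}{\delta}
+\wt O\Big(\frac{\poly(N,\tau,1/b)\gamma^2}{\epsilon}\Big).
\]
\end{theorem}

The proof appears in Appendix~\ref{app:sharp}. The leading term does not depend on $\tau$, on $b$ or on the number of hops. The next result, proved in Appendix~\ref{app:lower}, shows that its order cannot be improved.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $b\le1/(8\sqrt N)$ and $\epsilon\le c/N$. Every $(\epsilon,1/4)$-accurate scheme on $\bbW_{N,\tau}(b)$, even one with echoes at both ends, needs $\Omega(N^3\gamma^2/\epsilon^2)$ pilots in total and $\Omega(N^2\gamma^2/\epsilon^2)$ uplink pilots.
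\end{theorem}

Fix $\bbS$, and take $\delta=1/4$, $b\le1/(8\sqrt N)$ and $\epsilon\le\min\{\gamma^2,(b/(N\tau))^C\}$. Theorems~\ref{thm:sharp} and~\ref{thm:lower} then show that the least possible number of pilots on $\bbW_{N,\tau}(b)$ satisfies
\begin{equation}\label{eq:rate}
T=\Theta\Big(\frac{N^3\gamma^2}{\epsilon^2}\Big),\quad\text{that is,}\quad
\epsilon=\Theta\Big(\gamma\sqrt{\frac{N^3}{T}}\Big).
\end{equation}
A factor $N^2$ counts the unknown parameters, and a factor $N$ pays for uniformity over the configurations. Theorem~\ref{thm:lower} also shows that $T_{\rm up}$ in Theorem~\ref{thm:one} is optimal up to logarithms when $\epsilon\le c/N$.

It remains to show that adaptive echoes are necessary, and that the exponent four is necessary without \eqref{eq:reach}. Both facts already hold for a chain of $D$ surfaces joined by rank-one links.

\begin{theorem}[Lower bounds for multi-hop chains]\label{thm:chain}
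Let $N=nD$, where $n\ge2$ is a power of two and $D\ge2$. Let $\epsilon\le\rho^D/2$ and $\mathcal K=((n-1)/\tau^2)^D$.
\begin{itemize}
\item[(i)] Suppose that a scheme chooses its configurations and pilot types without using earlier echo observations. If it is $(\epsilon,1/4)$-accurate on $\bbW_{N,\tau}(\rho^D/\sqrt n)$, it needs $T\ge\mathcal K\gamma^2/(32\epsilon^2)$ pilots, even if it records echoes at both ends.
\item[(ii)] Every $(\epsilon,1/4)$-accurate scheme on $\bbW_{N,\tau}$ that uses uplink and BS echo pilots needs
\[
T\ge\frac{\gamma^2}{128}\min\Big\{\frac{\rho^{4D}}{\epsilon^4},\frac{\mathcal K}{\epsilon^2}\Big\}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:chain}. Part (i) covers all predetermined protocols and all uplink-only protocols with feedback. For example, take
\begin{equation}\label{eq:choice}
D=\tau\ge3,\qquad 4\tau^2<n\le8\tau^2 .
\end{equation}
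Then $\rho^D\ge1/4$ and $\mathcal K\ge4^\tau\ge2^{N^{1/3}}$. Part (i) is exponential on a class where Theorem~\ref{thm:sharp} is polynomial. Part (ii) gives $T=\Omega(\gamma^2/\epsilon^4)$ whenever $2^{-\tau}\le\epsilon\le1/8$. At $\epsilon=2^{-\tau}$, both $N$ and $\tau$ are polylogarithmic in $1/\epsilon$. Hence no bound $\poly(N,\tau)\gamma^2\epsilon^{-p}$ with $p<4$ holds in the setting of Theorem~\ref{thm:one}.

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{Pilots needed for uniform error $\epsilon$, in the parameter ranges of the theorems. The lower bounds in rows one and three use the choice \eqref{eq:choice}, and row three also requires $\epsilon\ge2^{-\tau}$.}
\label{tab}
\begin{tabular}{|c|c||c|c|}\hline
Available pilots & Networks & Upper bound & Lower bound\\\hline\hline
Uplink only & illuminable & not studied & $\Omega(2^{N^{1/3}}\gamma^2/\epsilon^2)$\\\hline
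Uplink and BS echo & illuminable, small $\epsilon$, fixed $\bbS$ & $O(N^3\gamma^2/\epsilon^2)$ & $\Omega(N^3\gamma^2/\epsilon^2)$\\\hline
Uplink and BS echo & all of $\bbW_{N,\tau}$ & $\wt O(\poly(N,\tau)\gamma^2/\epsilon^4)$ & $\Omega(\gamma^2/\epsilon^4)$\\\hline
Uplink and both echoes & all of $\bbW_{N,\tau}$ & $\wt O(\poly(N,\tau)\gamma^2/\epsilon^2)$ & $\Omega(N^3\gamma^2/\epsilon^2)$\\\hline
\end{tabular}
\end{table*}

\subsection{Comparison with prior work}
Table~\ref{tab} collects our bounds. The analysis in \cite{qin} uses uplink pilots and measures the error on the training set. Theorem~\ref{thm:chain}(i) shows that, in the physical model, such pilots cannot give a uniform guarantee at a cost proportional to the number of parameters.

The closest work is the Virtual VNA of del Hougne \cite{vna}. It recovers a reciprocal scattering matrix up to signs by switching one or two ports among three known loads. Lemma~\ref{lem:survey} is a quantitative form of that local step. The formulas in \cite{vna} invert the antenna-to-element couplings at a reference configuration, and their noise sensitivity is examined experimentally. Joining separately estimated blocks is studied in \cite{segmented}. Hu \emph{et al.} \cite{hu} use BS echoes and two timescales for one surface without coupling. Related determinantal models can be learned from exact evaluations \cite{rod}. To our knowledge, none of these works bounds the uniform error under noise.

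Several of our tools are standard. Greedy selection of anchors by a residual, and the quadratic output error for symmetric problems, come from reduced basis methods \cite{rozza}. We count anchors by determinant doubling, as in linear bandits \cite{abbasi}. The last stage of Theorem~\ref{thm:sharp} is optimal design for a slightly misspecified linear model \cite{kw,lsw}. The product construction in Theorem~\ref{thm:chain} follows the idea of lower bounds for polynomial bandits \cite{huang}, with back reflections taken into account.

\section{Generalization to Echo Pilots at Both Ends}

\subsection{Model formulation}
Suppose now that the UT can also measure $\fU$, with the same noise level, and report the result. Define
\begin{equation}\label{eq:polar}
f_\pm=\tfrac14(\fB+\fU\pm2f),\qquad\text{so that}\quad f=f_+-f_- .
\end{equation}
The matrix $\mS(\mI-\mGam\mS)^{-1}$ is symmetric. Thus $f_\pm$ is the echo of a virtual antenna with coupling vector $(\vh\pm\vg)/2$, in a network that again belongs to $\bbW_{N,\tau}$. Three physical pilots give one virtual echo pilot with noise variance $3\gamma^2/8$.

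\subsection{Optimal error analysis}
An echo can be predicted with an error that is quadratic in the residual of \eqref{eq:super}. Appendix~\ref{app:two} combines this fact with the refined bound $2\xi^2/A_i$ in \eqref{eq:field} to obtain the following result.

\begin{theorem}[Upper bound with two echoes]\label{thm:two}
With echo pilots at both ends, there is an $(\epsilon,\delta)$-accurate scheme on $\bbW_{N,\tau}$ that uses $\wt O(\poly(N,\tau)\gamma^2/\epsilon^2)$ pilots.
\end{theorem}

The exponent two is optimal by Theorem~\ref{thm:lower}. A second echo therefore restores the parametric rate without assumption \eqref{eq:reach}.

\subsection{Discussion}
For MIMO systems, apply the results to each pair of antennas and take a union bound. This controls every entry of the channel matrix. In Theorem~\ref{thm:one}, the echo phase is needed only once for each BS antenna. Continuous phases can be handled by a fine grid, because \eqref{eq:f} below gives $|f(\vz)-f(\vs)|\le\tau^2\max_j|z_j-s_j|$.

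In Theorems~\ref{thm:one} and~\ref{thm:two}, every step takes polynomial time except the search for a configuration with $\omega(\vs)>4$. Appendix~\ref{app:oracle} reduces this search to approximate beamforming with perfect channel knowledge.

\begin{proposition}\label{prop:oracle}
Suppose that a routine, given any explicit network in $\bbW_{N,\tau}$, returns $\vs$ with $|f(\vs)|\ge\|f\|_\infty/\kappa$. Then the guarantees of Theorems~\ref{thm:one} and~\ref{thm:two} can be attained with $\wt O(N^2)$ calls to the routine and a number of arithmetic operations polynomial in $N$, $\tau$, $\kappa$, $\gamma$, $1/\epsilon$ and $\log(1/\delta)$. The pilot bounds grow by a factor $\poly(N,\tau,\kappa)$.
\end{proposition}

\section{Conclusion}
We analyzed uniform channel estimation for reciprocal, strictly contractive multi-IRS networks with an unknown scattering matrix and three or more known states per element. Adaptive echo pilots reduce the worst-case pilot cost from exponential to polynomial. For illuminable networks at high accuracy, the minimax error is given by \eqref{eq:rate}. For the whole class, the optimal exponent of $1/\epsilon$ is four with one echo and two with both. The study is theoretical, and it leaves several questions open.
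\begin{itemize}
\item The polynomial factors from our proofs have degrees in the tens, so the schemes are not practical as they stand. The optimal dependence on $N$ and $\tau$ outside the regime of \eqref{eq:rate} is not determined here.
\item Lemma~\ref{lem:survey} needs three calibrated states. Elements with only two states are not covered.
\item We do not know whether the rate \eqref{eq:rate} can be attained in polynomial time, even with the routine of Proposition~\ref{prop:oracle}.
\end{itemize}

\appendices

\section{Resolvent Identities and Local Measurements}\label{app:local}
Let $\vs,\vz$ have entries of modulus at most one. By \eqref{eq:class}, the norms of $(\mI-\mGam\mS)^{-1}$, $\vu$, $\vv$ and $\mR$ are at most $\tau$. Subtracting the equations $\vu=\vh+\mGam\mS\vu$ at the two points gives
\begin{equation}\label{eq:u}
\begin{aligned}
\vu(\vz)-\vu(\vs)&=\mR(\vs)(\mZ-\mS)\vu(\vz)\\
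&=\mR(\vz)(\mZ-\mS)\vu(\vs).
\end{aligned}
\end{equation}
The same identities hold with $\vv$ or $\mR$ in place of $\vu$. Multiplying out also shows that
\begin{equation}\label{eq:x}
\mZ\vu(\vz)-\mS\vu(\vs)=(\mI-\mZ\mGam)^{-1}(\mZ-\mS)\vu(\vs).
\end{equation}
Since $\mGam$ is symmetric, $\vg^\top(\mI-\mZ\mGam)^{-1}=\vv(\vz)^\top$. Using \eqref{eq:x} in both orders, we obtain
\begin{equation}\label{eq:f}
\begin{aligned}
f(\vz)-f(\vs)&=\vv(\vz)^\top(\mZ-\mS)\vu(\vs)\\
&=\vv(\vs)^\top(\mZ-\mS)\vu(\vz).
\end{aligned}
\end{equation}
This holds for arbitrary $a$ and $\vg$, and hence for $\fB$ with $\vv=\vu$. Equations \eqref{eq:deriv} and \eqref{eq:super} follow from \eqref{eq:u} and \eqref{eq:f}.

A \emph{reading of accuracy $\mu$} is a value of a response with error at most $\mu$. Averaging $\lceil\gamma^2\mu^{-2}\log(K/\delta)\rceil$ fresh pilots gives one, except with probability at most $\delta/K$. So $K$ adaptively chosen readings are all accurate with probability at least $1-\delta$. We argue on this event, and stop any procedure that exceeds its stated budget.

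\begin{lemma}\label{lem:survey}
Let $\vc\in\bbS^N$. From $9\binom N2$ echo readings of accuracy $\mu$, one can estimate all the numbers
\[
q_j=u_j(\vc)^2,\qquad Q_{jl}=u_j(\vc)R_{jl}(\vc)u_l(\vc),\qquad j,l\in[N],
\]
with error at most $\nu=C\tau^6\mu$.
\end{lemma}

\begin{proof}
Fix $J=\{j,l\}$ with $j\ne l$. Let $\psi(x,y)$ be the echo when the entries of $\vc$ in $J$ are replaced by $x,y$. Let $\vc^0$ be the point where both are zero. By \eqref{eq:u} and \eqref{eq:f}, with $\mX=\diag(x,y)$,
\begin{equation}\label{eq:psi}
\psi(x,y)=a'+\vh'^\top\mX(\mI-\mGam'\mX)^{-1}\vh'.
\end{equation}
Here $a'=\fB(\vc^0)$, while $\vh'$ and $\mGam'$ are the restrictions of $\vu(\vc^0)$ and $\mR(\vc^0)$ to $J$. Thus $|a'|\le2\tau$ and $\|\vh'\|\le\tau$.

We also have $\|\mGam'\|\le\rho$. Indeed, if $\vx$ is supported on $J$ and $\vy=\mR(\vc^0)\vx$, then $\vy=\mGam(\vx+\diag(\vc^0)\vy)$. Hence $\|\vy\|^2\le\rho^2(\|\vx\|^2+\|\vy_{J^c}\|^2)$, which gives $\|\vy_J\|\le\rho\|\vx\|$.

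Read $\psi$ on $\bbS_0^2$. Choose any $\wh\psi$ of the form \eqref{eq:psi}, with the same norm bounds, that fits the nine readings within $2\mu$. A grid search over the six complex parameters finds one in time $\poly(\tau,1/\mu)$. Let $d=\det(\mI-\mGam'\mX)$ and define $\wh d$ likewise. Then $P=(\psi-\wh\psi)d\wh d$ is a polynomial of degree at most two in each variable, and $|P|\le48\mu$ on $\bbS_0^2$.

The points of $\bbS_0$ are at distance at least one from each other. Lagrange interpolation therefore gives $|P|\le C\mu$ for $|x|,|y|\le2$. For $|x|,|y|\le1+1/(2\tau)$ we have $|d|,|\wh d|\ge(2\tau)^{-2}$, so $|\psi-\wh\psi|\le C\tau^4\mu$ there. By Cauchy's estimates, the derivatives of orders one and two at $(c_j,c_l)$ differ by at most $C\tau^6\mu$. Now apply \eqref{eq:deriv}.
\end{proof}

\section{Proof of Theorem~\ref{thm:field}}\label{app:field}
Call an application of Lemma~\ref{lem:survey} a \emph{survey}. Within one run, each configuration is surveyed at most once and the result is stored. Put
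\[
\Lambda=100N\tau,\qquad\eta=\sqrt\nu,\qquad\beta_j(\vc)=|\wh q_j(\vc)|^{1/2}.
\]
The measured brightness $\beta_j(\vc)$ differs from $|u_j(\vc)|$ by at most $\eta$.

Let $r\ne0$ be a square root of $\wh q_j(\vc)$. The product of the two numbers $|r\pm u_j(\vc)|$ is at most $\nu$, and the larger one is at least $|r|$. Hence
\begin{equation}\label{eq:root}
\min_{\sigma=\pm1}|r-\sigma u_j(\vc)|\le\nu/\beta_j(\vc).
\end{equation}

A \emph{sweep} from $\vw$ toward $\vz$, with thresholds $\theta_l\ge2\eta$, starts at $\vc=\vw$ and surveys $\vc$. If some $l$ has $c_l\ne z_l$ and $\beta_l(\vc)<\theta_l$, it sets $c_l$ equal to $z_l$ and repeats. It stops after at most $N$ moves. By \eqref{eq:u}, a move from $\vc$ to $\vc'$ at element $l$ satisfies
\begin{equation}\label{eq:move}
\vu(\vc')-\vu(\vc)=\zeta\,\mR(\vc')\ve_l,\qquad|\zeta|\le3\theta_l .
\end{equation}
The final configuration satisfies
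\begin{equation}\label{eq:end}
|u_l(\vc)|\ge\theta_l/2\qquad\text{whenever }c_l\ne z_l .
\end{equation}

Suppose that one configuration carries a wave to element $l$, and another carries a wave from $l$ to an output. The next lemma constructs a single configuration that does both, at a polynomial loss.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $\vz,\vy\in\bbS^N$ and $l\in[N]$, and suppose that $\beta=\beta_l(\vz)$ is positive and at least $2\Lambda\eta$. Let $\vx$ be the end of a sweep from $\vz$ toward $\vy$ with all thresholds equal to $\theta=\beta/\Lambda$. Obtain $\vx^j$ from $\vx$ by replacing $x_j$ with a value in $\{\pm1\}$ at distance at least one from $x_j$.

For any $a'\in\C$ and $\vg'\in\C^N$, put $F(\vs)=a'+\vg'^\top\mS\vu(\vs)$ and $\vv'(\vs)=(\mI-\mGam\mS)^{-1}\vg'$. Then
\[
\max_{j\in[N]}|F(\vx^j)-F(\vx)|\ge100\Lambda^{-3}\beta\,|v'_l(\vy)| .
\]
\end{lemma}

\begin{proof}
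By \eqref{eq:move}, the sweep changes $\vu$ by at most $3N\tau\theta=0.03\beta$ in norm. Hence $|u_l(\vx)|\ge0.97\beta-\eta\ge\theta/2$. Together with \eqref{eq:end}, this gives $|u_j(\vx)|\ge\theta/2$ for all $j$ in
\[
J=\{l\}\cup\{j:x_j\ne y_j\}.
\]
By \eqref{eq:u}, $\vv'(\vy)=\vv'(\vx)+\mR(\vy)\diag(\vy-\vx)\vv'(\vx)$. Taking entry $l$ shows that
\[
|v'_l(\vy)|\le3\tau\sqrt N\max_{j\in J}|v'_j(\vx)| .
\]
Let $j$ attain this maximum, and let $d=x^j_j-x_j$, so that $1\le|d|\le2$. By \eqref{eq:u}, $u_j(\vx)=(1-dR_{jj}(\vx))u_j(\vx^j)$, and therefore $|u_j(\vx^j)|\ge\theta/(6\tau)$. Finally, \eqref{eq:f} gives
\[
|F(\vx^j)-F(\vx)|=|d\,v'_j(\vx)u_j(\vx^j)|\ge\frac{\beta|v'_l(\vy)|}{18\tau^2\sqrt N\Lambda}.
\]
The claim follows because $18\tau^2\sqrt N\le\Lambda^2/100$.
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\vw,\vz\in\bbS^N$ and $i\in[N]$. Suppose that $A=\beta_i(\vw)$ satisfies $A^2\ge\Lambda^{15}\nu>0$. Fix a square root $r$ of $\wh q_i(\vw)$, and let $\sigma$ be a sign with $|r-\sigma u_i(\vw)|\le\nu/A$. Using $O(N^2)$ surveys, one can either find a configuration with $\beta_i>2A$, or compute $\wt u$ with
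\[
|\wt u-\sigma u_i(\vz)|\le\Lambda^{15}\nu/A .
\]
\end{lemma}

\begin{proof}
Survey $\vz$, and sweep from $\vw$ toward $\vz$ with thresholds
\[
\theta_l=\Lambda^{-4}\max\{A,\beta_l(\vz)\}.
\]
These are admissible because $\eta\le A/\Lambda^7$. Whenever a move leads to $\vc'$ by changing an element $l$ with $\beta_l(\vz)>A$, run the construction of Lemma~\ref{lem:exchange} with $\vy=\vc'$ and survey all its configurations. This takes $O(N^2)$ surveys in total.

If any surveyed configuration has $\beta_i>2A$, return it. Assume from now on that none does. Then $|u_i|\le3A$ at all of them.

\emph{Step 1: the sweep preserves $u_i$.} The function $F=u_i$ has the form required by Lemma~\ref{lem:exchange}, with $\vg'=\mGam\ve_i$ and $v'_l=R_{il}$. For a move with $\beta_l(\vz)>A$, that lemma gives $100\Lambda^{-3}\beta_l(\vz)|R_{il}(\vc')|\le6A$. For any other move we use $|R_{il}(\vc')|\le\tau$. In both cases
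\[
|R_{il}(\vc')|\,\theta_l\le A/\Lambda .
\]
Let $\vc$ be the end of the sweep. By \eqref{eq:move},
\begin{equation}\label{eq:keep}
|u_i(\vc)-u_i(\vw)|\le3NA/\Lambda\le A/50 .
\end{equation}
In particular, $A/2\le\beta_i(\vc)\le2A$. By \eqref{eq:root}, one square root $r'$ of $\wh q_i(\vc)$ satisfies $|r'-\sigma u_i(\vc)|\le2\nu/A$. By \eqref{eq:keep}, this root lies within $A/2$ of $r$. We can therefore identify it as the root nearer to $r$.

\emph{Step 2: a linear system at $\vc$.} Let $J=\{i\}\cup\{l:c_l\ne z_l\}$. By \eqref{eq:end}, \eqref{eq:keep} and $\theta_i\le2A/\Lambda^4$, every $l\in J$ has $|u_l(\vc)|\ge\theta_l/2$. Hence the ratios $p_l=u_l(\vz)/u_l(\vc)$ are defined on $J$, and
\begin{equation}\label{eq:ratio}
|u_l(\vc)|\ge A/(2\Lambda^4),\qquad|p_l|\le4\Lambda^4 .
\end{equation}
In the rest of the proof, restrict all vectors and matrices to $J$. Put $\bm D=\diag(\vz-\vc)$ and $\bm U=\diag(\vu(\vc))$. Multiplying $\vu(\vz)-\mR(\vc)\bm D\vu(\vz)=\vu(\vc)$ by $\bm U$ gives $\mM\bm p=\vq$, where
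\[
\mM=\diag(\vq)-\bm Q\bm D=\bm U(\mI-\mR(\vc)\bm D)\bm U .
\]
Since $\vz-\vc$ is supported on $J$, identity \eqref{eq:u} for $\mR$ shows that $(\mI-\mR(\vc)\bm D)^{-1}=\mI+\mR(\vz)\bm D$. Consequently
\[
\|\mM^{-1}\|\le12\tau\Lambda^8/A^2\le\Lambda^9/A^2 .
\]

\emph{Step 3: perturbation.} The survey of $\vc$ provides $\wh\mM$ and $\wh\vq$ with $\|\wh\mM-\mM\|\le3N\nu$ and $\|\wh\vq-\vq\|\le\sqrt N\nu$. Since $A^2\ge\Lambda^{15}\nu$, we have $\|\wh\mM^{-1}\|\le2\Lambda^9/A^2$. Using \eqref{eq:ratio}, the solution $\wh{\bm p}=\wh\mM^{-1}\wh\vq$ satisfies
\[
\|\wh{\bm p}-\bm p\|\le\frac{2\Lambda^9}{A^2}\big(\sqrt N+12N^{3/2}\Lambda^4\big)\nu\le\frac{\Lambda^{15}\nu}{4A^2}.
\]
Return $\wt u=\wh p_ir'$. Its distance from $\sigma u_i(\vz)=p_i\sigma u_i(\vc)$ is at most $\Lambda^{15}\nu/(2A)+8\Lambda^4\nu/A\le\Lambda^{15}\nu/A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
Choose the reading accuracy so that $\nu=\xi^2/\Lambda^{15}$, and survey the $m$ given configurations. Treat each $i$ separately. Let $\vw$ maximize $\beta_i$ over the list.

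If $\beta_i(\vw)<\xi$, set all $\wt u_{k,i}=0$ and $A_i=\xi$. Then \eqref{eq:field} holds, because $|u_{k,i}|\le\xi+\eta\le2\xi$.

Otherwise fix a square root $r$ of $\wh q_i(\vw)$, and apply Lemma~\ref{lem:transfer} with $\vz=\vs^{(k)}$ for every $k$. If a brighter configuration is returned, make it the new $\vw$ and restart the computation for this $i$. Each restart doubles $\beta_i(\vw)$, which never exceeds $\tau+1$. There are thus $O(\log(\tau/\xi))$ rounds. In the last round all $m$ transfers use the same $r$, and hence the same sign. This proves \eqref{eq:field} with $A_i=\beta_i(\vw)$.

The procedure takes $O(mN^5\log(\tau/\xi))$ readings of accuracy $\xi^2/(C\tau^6\Lambda^{15})$, which gives the stated number of pilots.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}
Define the feature vector $\vphi(\vs)=(1,\mS\vu(\vs))\in\C^{N+1}$, whose norm is at most $2\tau$. Let $\mPhi$ have columns $\vphi(\vs^{(k)})$. Put $\lambda_0=\lambda/(6\tau)$, $\mV=\lambda_0^2\mI+\mPhi\mPhi^{\rm H}$ and
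\begin{equation}\label{eq:chi}
\begin{aligned}
\chi(\vs)^2&=\vphi(\vs)^{\rm H}\mV^{-1}\vphi(\vs)\\
&=\min_{\val\in\C^m}\|\val\|^2+\lambda_0^{-2}\|\vphi(\vs)-\mPhi\val\|^2 .
\end{aligned}
\end{equation}
The second equality is the usual formula for ridge regression. By \eqref{eq:x}, whenever $\bm1^\top\val=1$,
\begin{equation}\label{eq:feat}
\vphi(\vs)-\mPhi\val=\big(0,\ (\mI-\mS\mGam)^{-1}\vr(\vs,\val)\big).
\end{equation}

\begin{lemma}\label{lem:cert}
If $\sum_k\|\wt\vu_k-\vu_k\|^2\le\lambda^2/4$, then for every $\vs$,
\[
\|\val(\vs)\|\le\omega(\vs),\qquad\|\vr(\vs,\val(\vs))\|\le2\lambda\omega(\vs),
\]
and $\omega(\vs)/4\le\chi(\vs)\le13\tau^2\omega(\vs)$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $\|\wt\vr-\vr\|\le\lambda\|\val\|$. With \eqref{eq:omega}, this proves the first two bounds. Substituting $\val(\vs)$ in \eqref{eq:chi} and using \eqref{eq:feat} gives $\chi^2\le(1+144\tau^4)\omega^2$.

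Conversely, by \eqref{eq:chi} we can write $\vphi(\vs)=\mPhi\val+\vd$ with $\|\val\|\le\chi$ and $\|\vd\|\le\lambda_0\chi$. Let $d_0$ be the first entry of $\vd$, and put $\val'=\val+d_0\ve_1$. Then $\bm1^\top\val'=1$, $\|\val'\|\le2\chi$ and $\|\vphi(\vs)-\mPhi\val'\|\le3\tau\lambda_0\chi$. By \eqref{eq:feat}, $\|\vr(\vs,\val')\|\le\lambda\chi$, and so $\|\wt\vr(\vs,\val')\|\le3\lambda\chi$. Thus $\omega^2\le13\chi^2$.
\end{proof}

\emph{Number of anchors.} As long as Lemma~\ref{lem:cert} applies, each new anchor has $\chi>1$. Adding it multiplies $\det\mV$ by $1+\chi^2>2$. Both $\chi$ and $\det\mV$ are unaffected by the signs $\sigma_i$, which may change between rounds. Bounding the determinant by the trace gives
\[
2^{m-1}\le\Big(1+\frac{4\tau^2m}{(N+1)\lambda_0^2}\Big)^{N+1}.
\]
It follows that $m\le\bar m:=\lceil CN\log(\tau/\lambda)\rceil$.

In every round we apply Theorem~\ref{thm:field} to all current anchors, with failure probability $\delta/(4\bar m)$ and
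\begin{equation}\label{eq:xi}
\xi=\frac{\lambda}{12\tau\sqrt{N\bar m}} .
\end{equation}
Then $(\sum_k\|\wt\vu_k-\vu_k\|^2)^{1/2}\le\lambda/(6\tau)$, so by induction Lemma~\ref{lem:cert} applies throughout. With probability at least $1-\delta/4$, anchor selection therefore ends with $m\le\bar m$ and $\omega\le4$ everywhere. It uses $\wt O(\poly(N,\tau)(1+\gamma^2/\lambda^4))$ echo pilots.

\emph{Estimation.} Take $\lambda=\epsilon/(16\tau)$. Obtain uplink readings $\wt f_k$ of $f(\vs^{(k)})$ with accuracy $\epsilon/(8\sqrt m)$, and define
\[
\wh f(\vs)=\sum_k\alpha_k(\vs)\wt f_k .
\]
By \eqref{eq:super} and Lemma~\ref{lem:cert}, for every $\vs$,
\begin{equation}\label{eq:err1}
|\wh f(\vs)-f(\vs)|\le\Big(\frac\epsilon8+2\tau\lambda\Big)\omega(\vs)=\frac{\epsilon\,\omega(\vs)}4\le\epsilon .
\end{equation}
The readings take $m\lceil64m\gamma^2\epsilon^{-2}\log(2m/\delta)\rceil$ uplink pilots. \hfill$\square$

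\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\emph{Step 1: the features span stably.} We claim that every unit vector $\bm\vartheta=(a',\vg')\in\C^{N+1}$ satisfies
\begin{equation}\label{eq:span}
\max_{\vs}|\bm\vartheta^\top\vphi(\vs)|\ge b/\Lambda^4 .
\end{equation}
If $\|\vg'\|\le1/(4\tau)$, then $|\bm\vartheta^\top\vphi|\ge|a'|-1/4\ge1/2$ everywhere. Otherwise fix any $\vy$. Since $\|\vv'(\vy)\|\ge\|\vg'\|/2$, some $l$ has $|v'_l(\vy)|\ge1/(8\tau\sqrt N)$. By \eqref{eq:reach}, some $\vz$ has $|u_l(\vz)|\ge b$. Lemma~\ref{lem:exchange}, applied with exact brightness values and $\eta=0$, now gives \eqref{eq:span}. This step is only part of the analysis and uses no pilots.

Run anchor selection with $\lambda=b/(16\tau\Lambda^4)$. By \eqref{eq:feat} and Lemma~\ref{lem:cert}, $|\bm\vartheta^\top\vphi(\vs)|\le4\|\mPhi^\top\bm\vartheta\|+8\tau\lambda$ for all $\vs$. Hence $\mPhi$ has full row rank, and its smallest singular value is at least $\varsigma=b/(8\Lambda^4)$.

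\emph{Step 2: a preliminary estimate.} Every row of $\mPhi$ has norm at least $\varsigma$, so $\max_k|u_{k,i}|\ge\varsigma/\sqrt m$ for each $i$. Any successful application of Theorem~\ref{thm:field} to these anchors therefore has $A_i\ge\varsigma/(2\sqrt m)$. Put
\[
\Delta^2=\frac{\epsilon}{160N\tau^3},\qquad\zeta=\frac{\Delta\varsigma}{6\sqrt{(N+1)m}} .
\]
Apply Theorem~\ref{thm:field} with $\xi^2=\zeta\varsigma/(4\sqrt m)$, which gives every field entry with error at most $\zeta$. Read each $f(\vs^{(k)})$ with accuracy $\zeta$ as well. Allow failure probability $\delta/4$ for this step. Anchor selection and this step together cost $\wt O(\poly(N,\tau,1/b)\gamma^2/\epsilon)$ pilots.

Let $\mY$ have columns $(f(\vs^{(k)}),\vu_k)$. Then
\[
\mY=\mW\mPhi,\qquad\mW=\begin{bmatrix}a&\vg^\top\\ \vh&\mGam\end{bmatrix},\qquad\|\mW\|\le2 .
\]
The estimates $\wt\mY$ and $\wt\mPhi$ have errors of norm at most $\Delta\varsigma/6$. Hence $\wh\mW=\wt\mY\wt\mPhi^\dagger$ satisfies
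\[
\|\wh\mW-\mW\|=\|(\wt\mY-\mW\wt\mPhi)\wt\mPhi^\dagger\|\le\Delta .
\]

\emph{Step 3: linearization.} Let $f_0$, $\wh\vu$ and $\wh\vphi$ be the channel, field and feature map computed from $\wh\mW$. They are well defined, because $\|\wh\mGam\|\le1-1/(2\tau)$. We have
\[
\vu-\wh\vu=(\mI-\wh\mGam\mS)^{-1}\big(\vh-\wh\vh+(\mGam-\wh\mGam)\mS\vu\big).
\]
Put $\wh{\bm\psi}(\vs)=(1,\mS(\mI-\wh\mGam^\top\mS)^{-1}\wh\vg)$. The last identity yields
\begin{equation}\label{eq:lin}
f(\vs)-f_0(\vs)=\wh{\bm\psi}(\vs)^\top(\mW-\wh\mW)\vphi(\vs),
\end{equation}
together with $\|\vphi-\wh\vphi\|\le4\tau^2\Delta$. Also $\|\wh{\bm\psi}\|\le5\tau$. Replacing $\vphi$ by $\wh\vphi$ in \eqref{eq:lin} thus causes an error of at most $20\tau^3\Delta^2$.

The real and imaginary parts of the known functions $\wh\psi_j\wh\phi_l$ span a real space of dimension $p\le2(N+1)^2$. Let $\vx(\vs)\in\mathbb R^p$ list the values of a basis of this space. We have shown that $f-f_0$ is uniformly within $20\tau^3\Delta^2$ of a linear function of $\vx(\vs)$ with complex coefficients.

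\emph{Step 4: optimal design.} We use the Kiefer--Wolfowitz theorem \cite{kw}, in the form of \cite[Theorem~21.1]{ls}. For any finite set spanning $\mathbb R^p$, there is a distribution $\pi$ on at most $p(p+1)/2$ of its points such that $\vx^\top(\mathbb E_\pi\vx\vx^\top)^{-1}\vx\le p$ throughout the set.

Apply this to $\{\vx(\vs)\}$, and send $\lceil T_1\pi(\vs)\rceil$ uplink pilots at each support point, where
\[
T_1=\max\Big\{p^2,\ \frac{4p\gamma^2}{\epsilon^2}\log\frac{2|\bbS|^N}{\delta}\Big\}.
\]
This uses at most $2T_1$ pilots. Subtract $f_0$ from the observations, regress on $\vx$ by least squares, and add $f_0$ back.

The prediction at $\vs$ is a weighted sum of the observations that is exact for linear functions of $\vx$. Its weights satisfy $\sum_tw_t^2\le p/T_1$, and hence $\sum_t|w_t|\le\sqrt{2p}$. The bias is therefore at most $(1+\sqrt{2p})20\tau^3\Delta^2\le\epsilon/2$. The noise term is complex Gaussian with variance at most $p\gamma^2/T_1$. By a union bound, its modulus is at most $\epsilon/2$ at all $|\bbS|^N$ configurations with probability at least $1-\delta/2$. \hfill$\square$

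\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Suppose that two environments assign means $m_t$ and $m'_t$ to the pilot chosen at time $t$. By the chain rule, the laws of the observations satisfy
\begin{equation}\label{eq:kl}
{\rm KL}(P\|P')=\gamma^{-2}\,\mathbb E_P\sum_t|m_t-m'_t|^2 .
\end{equation}
We also use Pinsker's inequality ${\rm KL}\ge2\,{\rm TV}^2$. All networks in this appendix and the next have $a=a_{\rm B}=a_{\rm U}=0$. Their full scattering matrices, including the antenna ports, are contractions.

We follow Assouad's method \cite{tsybakov}. Consider networks indexed by $\{\pm1\}^K$, and suppose that two channels within $2\epsilon$ of each other have indices that differ in at most $K/16$ places. Decode the output of an $(\epsilon,1/4)$-accurate scheme to the nearest channel in the family. The expected number of wrong coordinates is at most $K/16+K/4$.

Under the uniform prior, some coordinate is therefore wrong with probability at most $5/16$. Hence two neighboring networks have ${\rm TV}\ge3/8$ and ${\rm KL}\ge1/4$. If one flip changes the mean of a pilot by at most $\mu$, then \eqref{eq:kl} requires a budget of at least $\gamma^2/(4\mu^2)$ for the affected pilot types.

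\emph{Uplink pilots.} Take $\mGam=\bm0$, $\vh=\bm1/(2\sqrt N)$ and $\vg=32\epsilon\,\bm\sigma/\sqrt N$, with $\bm\sigma\in\{\pm1\}^N$. Indices at Hamming distance $d$ give channels at distance $32\epsilon d/N$, so the separation condition holds. A flip changes neither echo, and changes $f$ by at most $32\epsilon/N$. This gives $T_{\rm up}=\Omega(N^2\gamma^2/\epsilon^2)$.

\emph{All pilots.} Split $\vs=(\vx,\vy)$ into parts of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. For a sign matrix $\bm\Xi$ of these dimensions, which has $K\ge N^2/5$ entries, let
\[
\mGam=\theta\begin{bmatrix}\bm0&\bm\Xi\\ \bm\Xi^\top&\bm0\end{bmatrix},\quad\theta=\frac{2500\epsilon}{\sqrt N},\quad\vh=\vg=\frac{\bm1}{4\sqrt N}.
\]
The three responses coincide. If the constant $c$ in $\epsilon\le c/N$ is small enough, then $\|\mGam\|\le\theta N/2\le1/(4\sqrt N)$, and so $\|\vu-\vh\|\le1/(8\sqrt N)$. Every field entry then has modulus between $1/(8\sqrt N)$ and $3/(8\sqrt N)$. In particular, the networks belong to $\bbW_{N,\tau}(b)$. For small $c$, the Neumann series also gives
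\[
\Big|f(\vs)-\frac{\bm1^\top\vs}{16N}-\frac{\theta}{8N}\vx^\top\bm\Xi\vy\Big|\le\frac{\theta^2N^2}{32}\le\epsilon .
\]

Suppose that $\bm E=(\bm\Xi-\bm\Xi')/2$ has $d$ nonzero entries, with $d_j$ of them in row $j$. For uniformly random signs $\vy$, the second and fourth moments and H\"older's inequality give $\mathbb E|(\bm E\vy)_j|\ge\sqrt{d_j/3}\ge d_j/\sqrt{3N}$. So some sign vectors satisfy $\vx^\top\bm E\vy\ge d/\sqrt{3N}$. The two channels are therefore at distance at least
\[
\frac{625\,\epsilon d}{\sqrt3N^2}-2\epsilon .
\]
If their distance is at most $2\epsilon$, then $d\le N^2/80\le K/16$.

By \eqref{eq:lin}, two such networks satisfy $f-f'=(\mS\vu')^\top(\mGam-\mGam')\mS\vu$. One flip thus changes any response by at most $4\theta\cdot9/(64N)\le\theta/N$. This gives $T=\Omega(N^3\gamma^2/\epsilon^2)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}
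Let $\vw_0=\bm1/\sqrt n,\vw_1,\dots,\vw_{n-1}$ be the orthonormal Walsh--Hadamard basis. Divide the elements into $D$ surfaces of size $n$. For a key $k\in[n-1]^D$, let the only nonzero blocks of $\mGam$ be
\[
\mGam_{d+1,d}=\mGam_{d,d+1}^\top=\rho\,\vw_0\vw_{k_d}^\top,\qquad d\in[D-1].
\]
Let $\vh$ equal $\beta_{\rm B}\vw_0$ on the first surface, and let $\vg$ equal $\pm\beta_{\rm U}\vw_{k_D}$ on the last. Both vanish elsewhere. Choose $\beta_{\rm B},\beta_{\rm U}\in(0,1]$ with $\beta_{\rm B}\beta_{\rm U}\rho^{D-1}=2\epsilon$. By orthogonality, $\|\mGam\|=\rho$. Denote the channels by $\pm f_k$ and the laws of the observations by $P_k^\pm$. Neither echo depends on the sign.

The field on surface $d$ has the form $x_d\vw_0+y_d\vw_{k_d}$, with $x_1=\beta_{\rm B}$ and $y_D=0$. Let $\bm\Theta_d$ be the diagonal configuration matrix of that surface. Put $p_d=\vw_{k_d}^\top\bm\Theta_d\vw_0$ and $r_d=\operatorname{tr}(\bm\Theta_d)/n$. Then
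\[
x_{d+1}=\rho(p_dx_d+r_dy_d),\qquad y_{d-1}=\rho(r_dx_d+p_dy_d).
\]
These formulas also define $x_{D+1}$ and $y_0$, and we have $f_k=\beta_{\rm U}x_{D+1}/\rho$ and $\fB=\beta_{\rm B}y_0/\rho$.

Bessel's inequality gives
\[
|x_{d+1}|^2+|y_{d-1}|^2\le\rho^2(|x_d|^2+|y_d|^2).
\]
Backward induction from $y_D=0$ shows that $|y_d|\le\rho|x_{d+1}|$ for $0\le d\le D$. Consequently $|\fB|\le\beta_{\rm B}^2$, and
\[
|x_{d+1}|\le\frac{\rho|p_d||x_d|}{1-\rho^2}\le\tau\rho|p_d||x_d| .
\]
Thus $|f_k|\le2\epsilon\tau^D\prod_d|p_d|$. Since $\sum_{k_d}|p_d|^2\le1$, we obtain for every $\vs$
\begin{equation}\label{eq:avg}
(n-1)^{-D}\sum_k|f_k(\vs)|^2\le4\epsilon^2/\mathcal K .
\end{equation}

At the configuration $\bm\Theta_d=\diag(\sqrt n\,\vw_{k_d})$ we have $p_d=1$, $r_d=0$ and $f_k=2\epsilon$. An $(\epsilon,1/4)$-accurate scheme must therefore have ${\rm TV}(P_k^+,P_k^-)\ge1/2$. For any reference law $P_k^0$, the triangle inequality and Pinsker's inequality give
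\begin{equation}\label{eq:test}
\max_\pm{\rm KL}(P_k^0\|P_k^\pm)\ge1/8\qquad\text{for every }k .
\end{equation}

For (i), take $\beta_{\rm B}=1$. The configuration just described illuminates every element with amplitude at least $\rho^D/\sqrt n$. Under $P_k^0$, answer echo pilots as network $k$ does, and answer uplink pilots with pure noise. The scheme ignores echoes when choosing pilots, so the law of its choices under $P_k^0$ does not depend on $k$. By \eqref{eq:kl}, the two divergences in \eqref{eq:test} are equal. By \eqref{eq:avg}, their average over $k$ is at most $4T\epsilon^2/(\gamma^2\mathcal K)$. This proves (i).

For (ii), take $\beta_{\rm U}=1$, so that $\beta_{\rm B}\le2\epsilon/\rho^D$. Let the reference law answer every pilot with pure noise. The average divergence is now at most $T\gamma^{-2}\max\{\beta_{\rm B}^4,4\epsilon^2/\mathcal K\}$. Together with \eqref{eq:test}, this proves (ii). \hfill$\square$

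\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
By \eqref{eq:polar}, it suffices to estimate an echo $\fB$ within $\epsilon/2$, with failure probability $\delta/2$, from echo pilots alone. Run anchor selection with $\lambda^2=\epsilon/(320\tau)$. By Appendix~\ref{app:one}, this costs $\wt O(\poly(N,\tau)\gamma^2/\epsilon^2)$ pilots.

Fix $\vs$, and write $\val=\val(\vs)$, $\vr=\vr(\vs,\val)$ and $\bar\vu=\sum_k\alpha_k\vu_k$. By \eqref{eq:u}, $\vu(\vs)=\bar\vu+\mR(\vs)\vr$. Hence \eqref{eq:super} becomes
\[
\fB(\vs)=\sum_k\alpha_k\fB(\vs^{(k)})+\bar\vu^\top\vr+\vr^\top\mR(\vs)\vr .
\]
We estimate the first term from readings of accuracy $\epsilon/(16\sqrt m)$, with error at most $\epsilon\omega/16$. These readings fit within the same pilot bound. We drop the last term, which is at most $4\tau\lambda^2\omega^2$ by Lemma~\ref{lem:cert}.

The middle term equals
\[
\sum_{k,k'}\alpha_k\alpha_{k'}\sum_i\big(s_i-s_i^{(k')}\big)u_{k,i}u_{k',i},
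\]
and we evaluate it with the estimated fields. In a product of two entries, the factor $A_i$ in \eqref{eq:field} cancels:
\[
|\wt u_{k,i}\wt u_{k',i}-u_{k,i}u_{k',i}|\le2\cdot2A_i\cdot\frac{2\xi^2}{A_i}+4\xi^2=12\xi^2 .
\]
By \eqref{eq:xi}, the resulting error is at most $24Nm\xi^2\omega^2\le\lambda^2\omega^2$. The total error is therefore at most
\begin{equation}\label{eq:err2}
\frac{\epsilon\,\omega(\vs)}{16}+\frac{\epsilon\,\omega(\vs)^2}{64},
\end{equation}
which is at most $\epsilon/2$ because $\omega\le4$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}
In each round of anchor selection, find $\wh\vh$ and a symmetric $\wh\mGam$ with $\|\wh\vh\|\le1$, $\|\wh\mGam\|\le\rho$ and
\[
\Big(\sum_k\|\wt\vu_k-\wh\vh-\wh\mGam\mS_k\wt\vu_k\|^2\Big)^{1/2}\le\frac{\lambda}{2\tau}.
\]
This is a convex problem. By \eqref{eq:xi}, the true network attains a value of at most $\lambda/(3\tau)$, so a solution can be found in polynomial time.

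The fields of this surrogate at the anchors differ from the $\wt\vu_k$ by at most $\lambda/2$ in Frobenius norm. Lemma~\ref{lem:cert} therefore holds for the surrogate, with the same $\omega$ and with $\wh\chi(\vs)=\|\wh\mV^{-1/2}\wh\vphi(\vs)\|$. Each coordinate of $\wh\mV^{-1/2}\wh\vphi$ is a scalar multiple of the channel of an explicit network in $\bbW_{N,\tau}$. Thus $N+1$ calls produce $\vs'$ with $\wh\chi(\vs')\ge\max\wh\chi/(\kappa\sqrt{N+1})$.

If $\omega(\vs')>4$, add $\vs'$ as an anchor; the bound on the number of anchors is unchanged. Otherwise stop. In that case Lemma~\ref{lem:cert} gives
\[
\max_{\vs}\omega(\vs)\le208\kappa\tau^2\sqrt{N+1}.
\]
The error bounds in \eqref{eq:err1} and \eqref{eq:err2} are at most quadratic in $\omega$. It therefore suffices to run the schemes with $\epsilon/\poly(N,\tau,\kappa)$ in place of $\epsilon$. \hfill$\square$

\end{document}
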